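# The exact complexity exponent of Barzilai–Borwein proximal gradient methods on a fixed Stiefel manifold, for smooth losses and semialgebraic regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tang and Chen proved that BB-ManPG, a nonmonotone proximal gradient method with safeguarded Barzilai–Borwein parameters, finds an $\epsilon$-stationary point of $f+h$ on the Stiefel manifold in $O(\epsilon^{-2})$ iterations. We show that the same method is faster when $f$ is sufficiently smooth. Let $d$ be the dimension of the manifold. If $f$ has a Lipschitz $p$th derivative and $h$ is convex and semialgebraic, then at most $O(\epsilon^{-\min\{2,\,1+(d-1)/p\}})$ iterates of an infinite run fail to be $\epsilon$-stationary. The exponent is below $2$ once $p\ge d$. It is arbitrarily close to $1$ for $f\in C^\infty$ and equals $1$ for polynomial $f$. The constants depend on the dimension. No Kurdyka–Łojasiewicz inequality or nondegeneracy condition is assumed, and the subproblems may be solved to a fixed relative accuracy. We also prove matching lower bounds for this method with the $\ell_1$ regularizer, losing a logarithmic factor only when $p=d-1$. For general convex $h$ and $d\ge3$, the exponent $2$ cannot be lowered even if $f=0$.

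**Keywords:** Stiefel manifold; proximal gradient method; Barzilai–Borwein stepsize; nonmonotone line search; iteration complexity; quantitative Sard theorem

**Mathematics Subject Classification:** 65K05, 90C26, 90C30, 90C60

## 1. Introduction

Let $\mathcal M=\mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\}$, where $n\ge2$ and $1\le r\le n$. This compact manifold has dimension $d=nr-r(r+1)/2$. We study

$$\min_{X\in\mathcal M}\ F(X):=f(X)+h(X),\tag{1}$$

where $\nabla f$ is $L$-Lipschitz and $h$ is finite and convex. The usual examples have much more structure than this. In compressed modes and sparse principal component analysis, $f$ is quadratic and $h=\mu\|\cdot\|_1$. Other common penalties, such as the $\ell_{2,1}$ and nuclear norms, are also semialgebraic.

The manifold proximal gradient method (ManPG) of Chen, Ma, So, and Zhang [2] reaches an $\epsilon$-stationary point of (1) in $O(\epsilon^{-2})$ iterations. Tang and Chen [1] choose its proximal parameter by a safeguarded Barzilai–Borwein (BB) rule [3] and use the nonmonotone line search of Grippo, Lampariello, and Lucidi (GLL) [4]. For the resulting method, BB-ManPG, they prove stationarity of accumulation points and the same $O(\epsilon^{-2})$ bound, assuming exact subproblem solves. This order also holds for the outer iterations of quasi-Newton and inexact variants [5–8]. A recent single-loop method attains it under a compatibility condition on the regularizer [9].

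The closest results with faster rates use the Kurdyka–Łojasiewicz (KL) inequality. They cover Riemannian proximal methods [7, 10] and nonmonotone descent methods [11]. For definable functions, Josz [12] obtains an $o(1/k)$ rate for the smallest gradient norm in the gradient method. The constants in these results depend on the individual objective. Moreover, smoothness does not imply the KL inequality: bounded descent trajectories of a $C^\infty$ function need not even converge [13].

The classical lower bounds leave room for improvement on a fixed compact manifold. The slow steepest descent sequence in [14] is unbounded, and the very smooth hard instances in [15] have dimension growing with $1/\epsilon$. Oracle complexity in fixed Euclidean dimension is studied in [16, 17]. We ask instead how many iterations BB-ManPG itself needs on a given Stiefel manifold, as a function of the smoothness of the data.

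The answer is governed by the exponent

$$\beta=\beta(d,p):=\min\Big\{2,\ 1+\frac{d-1}{p}\Big\}.\tag{2}$$

Our contributions are the following.

(i) If $f$ has a Lipschitz $p$th derivative and $h$ is semialgebraic, at most $C\epsilon^{-\beta}$ iterates are not $\epsilon$-stationary. For polynomial $f$ of bounded degree the bound is $C/\epsilon$. The constant depends on $n$, $r$, and $h$, but is uniform over starting points and over all $f$ with given derivative bounds (Theorem 2).

(ii) These bounds are attained by BB-ManPG with $h=\mu\|\cdot\|_1$, up to a logarithmic factor when $p=d-1$. For $d\ge3$, some restriction on $h$ is necessary to go below the exponent $2$ (Theorem 3).

(iii) The upper bounds allow inexact solves, use a residual at least as demanding as the stopping test of [1], and count all iterates that fail the test, including those after the first success.

We know of no earlier bound of the form (i) for functions without the KL property, even when $h=0$. For polynomial $f$, KL arguments already give bounds of order $1/\epsilon$ for individual instances, so the gain there is uniformity. A continuous-time antecedent is the uniform length bound for polynomial gradient trajectories in [18].

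The upper bound rests on the observation that the method can be slow only while its objective value is close to a near-critical value. Yomdin's quantitative Sard theorem [19, 20] shows that such values are scarce for smooth functions, and we adapt his Taylor approximation argument to composite functions. Qualitative nonsmooth Sard theorems appear in [21]. The lower bound combines the idea behind Whitney's function that is nonconstant on an arc of critical points [22] with the familiar device of a long descending valley, as in [16].

Section 2 fixes notation and states two classical tools. Section 3 specifies the iteration. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 discusses limitations.

## 2. Preliminaries

Unmarked norms of vectors and matrices are Euclidean or Frobenius norms. Let $P_X$ be the orthogonal projector onto $T_X\mathcal M=\{V:X^\top V+V^\top X=0\}$. As in [1], we use the polar retraction $\mathrm{Retr}_X(V)=(X+V)(I+V^\top V)^{-1/2}$. For $X,Y\in\mathcal M$ and $V\in T_X\mathcal M$,

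$$\|\mathrm{Retr}_X(V)-X-V\|\le\min\{\|V\|,\tfrac12\|V\|^2\},\qquad \|(I-P_X)(Y-X)\|\le\tfrac12\|Y-X\|^2.\tag{3}$$

The first inequality holds because $X+V$ has singular values $(1+s_i^2)^{1/2}$, where the $s_i$ are those of $V$. The second follows from the identity $(I-P_X)(Y-X)=-\frac12X(Y-X)^\top(Y-X)$.

A point $X\in\mathcal M$ is *stationary* if $0\in P_X(\nabla f(X)+\partial h(X))$. Define the convex model

$$Q_X(V)=f(X)+\langle\nabla f(X),V\rangle+h(X+V)$$

and the optimal model decrease

$$D_t(X)=F(X)-\min_{V\in T_X\mathcal M}\Big\{Q_X(V)+\frac1{2t}\|V\|^2\Big\}.$$

Let $V_t(X)$ be the minimizer. We measure stationarity at the reference parameter $1/L$:

$$D(X)=D_{1/L}(X),\qquad R(X)=L\|V_{1/L}(X)\|.$$

The function $D_t(X)$ is nondecreasing in $t$, and strong convexity of the subproblem gives

$$R(X)^2\le2L\,D(X).\tag{4}$$

We call $X$ *$\epsilon$-stationary* if $R(X)\le\epsilon$. Since $\|V_t(X)\|/t$ is nonincreasing in $t$ [23, Theorem 10.9], such a point passes the test $\|V_t(X)\|/t\le\epsilon$ of [1] for every $t\ge1/L$.

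For an integer $p\ge1$ and a map $\Phi$ on a convex set, $\|\Phi\|_{p,1}$ denotes the largest of the supremum norms of $\Phi,D\Phi,\dots,D^p\Phi$ and the Lipschitz constant of $D^p\Phi$. We use two classical results.

**Fact 1** (Semialgebraic families; [19], [20, Chapter 4]). *Let $\{S_a\}$ be the fibers of a semialgebraic subset of $\mathbb R^j\times\mathbb R^l$ over $a\in\mathbb R^j$. There is a constant $N_0$, independent of $a$, such that $S_a$ has at most $N_0$ connected components. If $S_a$ lies in a ball of radius $w$, any two points of one component are joined by a path in $S_a$ of length at most $N_0w$.*

**Fact 2** (Whitney extension; [24, Chapter VI, Theorem 4]). *Let $\varphi$ be smooth near a closed set $E\subset\mathbb R^d$, and let $\Pi_x$ be its Taylor polynomial of degree $p$ at $x$. Suppose that, for $x,x'\in E$ and $0\le j\le p$,*

$$\|D^j\varphi(x)\|\le B,\qquad \|D^j(\varphi-\Pi_x)(x')\|\le B\|x-x'\|^{p+1-j}.$$

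*Then some function on $\mathbb R^d$ with $\|\cdot\|_{p,1}\le C(d,p)B$ agrees with $\varphi$ on $E$, together with its derivatives up to order $p$.*

## 3. The BB-ManPG iteration

Fix $\gamma,\delta\in(0,1)$, a memory length $M\ge1$, a safeguard $t_{\max}\ge1/L$, and an accuracy parameter $\theta\in(0,1]$. A *run* starts from any $X_0\in\mathcal M$ and repeats the following steps for $k=0,1,\dots$, without a stopping test.

**Algorithm 1.**

1. Choose $t_k\in[1/L,t_{\max}]$.
2. Find $V_k\in T_{X_k}\mathcal M$ such that
$$Q_{X_k}(V_k)+\frac1{2t_k}\|V_k\|^2\le F(X_k)-\theta D_{t_k}(X_k).\tag{5}$$
3. Set $\bar F_k=\max_{0\le j\le\min(k,M-1)}F(X_{k-j})$. Let $\alpha_k$ be the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ with
$$F(\mathrm{Retr}_{X_k}(\alpha V_k))\le\bar F_k-\frac{\delta\alpha}{2t_k}\|V_k\|^2.\tag{6}$$
4. Set $X_{k+1}=\mathrm{Retr}_{X_k}(\alpha_kV_k)$.

BB-ManPG [1] is the case $\theta=1$, so that $V_k=V_{t_k}(X_k)$, with $t_k$ obtained by clipping alternately the quotients $\|s\|^2/|\langle s,y\rangle|$ and $|\langle s,y\rangle|/\|y\|^2$. Here $s=X_k-X_{k-1}$ and $y=\nabla f(X_k)-\nabla f(X_{k-1})$. Both our upper and our lower bounds hold for every rule in step 1.

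**Remark 1.** Condition (5) is the low-accuracy condition of Zheng, Yu, Ma, and Xue [6], with $\theta=1/(1+\rho_l)$ in their notation. It can be certified using a dual lower bound on the subproblem.

## 4. Convergence analysis

The following assumption, which is that of [1], is in force throughout.

**Assumption 1.** *The gradient of $f$ is $L$-Lipschitz on $\mathbb R^{n\times r}$, and $h$ is finite and convex on $\mathbb R^{n\times r}$.*

Let $\mathcal B$ be the closed ball of radius $3\sqrt r$ about the origin, and let $G$ be a Lipschitz constant of $F$ on $\mathcal B$. Put $\kappa=L+G$ and $F^*=\min_{\mathcal M}F$.

### 4.1. Global convergence

We first compare the model with the objective in both directions.

**Lemma 1.** *For $X,Y\in\mathcal M$ and $V\in T_X\mathcal M$,*

$$F(\mathrm{Retr}_X(V))\le Q_X(V)+\kappa\|V\|^2,\tag{7}$$

$$F(Y)\ge F(X)-D(X)-\kappa\|Y-X\|^2.\tag{8}$$

*Proof.* We have $|F(X+V)-Q_X(V)|\le\frac L2\|V\|^2$. If $\|V\|\le2\sqrt r$, then $X+V\in\mathcal B$, and (7) follows from (3).

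If $\|V\|>2\sqrt r$, then $F(\mathrm{Retr}_X(V))\le F(X)+G\|V\|$. Convexity gives $Q_X(V)\ge F(X)+F'(X;V)\ge F(X)-G\|V\|$. Since $2\|V\|\le\|V\|^2$, (7) holds again.

For (8), take $V=P_X(Y-X)$, so that $\|V\|\le\|Y-X\|\le2\sqrt r$. By (3),

$$F(Y)\ge Q_X(V)-\tfrac{L+G}2\|Y-X\|^2.$$

The definition of $D$ gives $Q_X(V)\ge F(X)-D(X)-\frac L2\|V\|^2$, and (8) follows. ∎

Write $\ell_k=F(X_k)-Q_{X_k}(V_k)$. By (5) and $t_k\ge1/L$,

$$\ell_k\ge\theta D(X_k)+\frac1{2t_k}\|V_k\|^2.\tag{9}$$

Although the test (6) involves only $\|V_k\|$, it controls all of $\ell_k$.

**Lemma 2.** *The line search terminates with $\alpha_k\ge\alpha_{\min}:=\gamma(1-\delta)/(2\kappa t_{\max})$. The sequence $\bar F_k$ is nonincreasing, and*

$$\ell_k\le C_0\big(\bar F_k-F(X_{k+1})\big),\qquad C_0:=\frac1{\alpha_{\min}}+\frac{2\kappa t_{\max}}\delta.\tag{10}$$

*Proof.* By (7) and convexity of the model,

$$F(\mathrm{Retr}_{X_k}(\alpha V_k))\le F(X_k)-\alpha\ell_k+\kappa\alpha^2\|V_k\|^2\qquad(0\le\alpha\le1).\tag{11}$$

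Together with (9), this shows that (6) holds whenever $\alpha\le(1-\delta)/(2\kappa t_k)$. Hence $\alpha_k\ge\alpha_{\min}$. Since $F(X_{k+1})\le\bar F_k$, the window maxima do not increase.

Let $a=\bar F_k-F(X_{k+1})$. Inequality (11) gives $\ell_k\le a/\alpha_k+\kappa\alpha_k\|V_k\|^2$, while (6) gives $\alpha_k\|V_k\|^2\le2t_ka/\delta$. These two bounds imply (10). ∎

Let $\Delta_k=\bar F_k-\bar F_{k+M}\ge0$ be the decrease over one window. Telescoping gives

$$\sum_{k\ge0}\Delta_k\le M(F(X_0)-F^*)\le2\sqrt r\,GM.\tag{12}$$

The next lemma is a quantitative form of the backward induction in [4].

**Lemma 3.** *There is a constant $C_1$, depending only on $\kappa$ and the algorithm parameters, such that*

$$\max\big\{D(X_k),\ \|V_k\|^2,\ \bar F_k-F(X_k)\big\}\le C_1\Delta_k\qquad(k\ge0).$$

*Proof.* Fix $k$ and put $u_j=\bar F_k-F(X_j)\ge0$ for $j\ge k$. By (10), $\ell_j\le C_0u_{j+1}$. By (11) and (9), $F(X_{j+1})\le F(X_j)+2\kappa t_{\max}\ell_j$. Therefore

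$$u_j\le(1+2\kappa t_{\max}C_0)\,u_{j+1}.$$

Some $l\in\{k+1,\dots,k+M\}$ satisfies $F(X_l)=\bar F_{k+M}$, that is, $u_l=\Delta_k$. Thus $u_k$ and $u_{k+1}$ are both at most $(1+2\kappa t_{\max}C_0)^M\Delta_k$. The remaining two bounds follow from $\ell_k\le C_0u_{k+1}$ and (9). ∎

Define

$$K_\epsilon=\min\{k:R(X_k)\le\epsilon\},\qquad N_\epsilon=\#\{k\ge0:R(X_k)>\epsilon\}.$$

Clearly $K_\epsilon\le N_\epsilon$. The next statement recovers the guarantees of [1] in the present setting.

**Theorem 1.** *Under Assumption 1, every run satisfies $V_k\to0$, the values $F(X_k)$ converge, and every accumulation point is stationary. Moreover,*

$$K_\epsilon\le M\Big(1+\frac{2LC_0(F(X_0)-F^*)}{\theta\epsilon^2}\Big),\qquad N_\epsilon\le\frac{2LC_1M(F(X_0)-F^*)}{\epsilon^2}.$$

*Proof.* By (12) and Lemma 3, the quantities $V_k$, $D(X_k)$, and $\bar F_k-F(X_k)$ tend to zero. Since $\bar F_k$ converges, so does $F(X_k)$. Passing to the limit in (8) shows that an accumulation point $X_*$ minimizes $F+\kappa\|\cdot-X_*\|^2$ on $\mathcal M$. It is therefore stationary.

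If $R(X_j)>\epsilon$ for $j=k,\dots,k+M-1$, then (4), (9), and (10) give $\Delta_k\ge\theta\epsilon^2/(2LC_0)$. Summing over disjoint windows bounds $K_\epsilon$. The bound on $N_\epsilon$ follows from $R(X_k)^2\le2LC_1\Delta_k$ and (12). ∎

### 4.2. Iteration complexity

The count in Theorem 1 allows the method to be slow throughout the range $[F^*,F(X_0)]$. Under the next assumption, with $p$ large enough, it can be slow only on a small part of that range.

**Assumption 2.** *On $\mathcal M$ we have $F=g\circ\Phi$, where $g:\mathbb R^m\to\mathbb R$ is convex and semialgebraic, and $\Phi:\mathcal B\to\mathbb R^m$ satisfies $\|\Phi\|_{p,1}\le B$ for some integer $p\ge1$.*

The main case is that of semialgebraic $h$ and $\|f\|_{p,1}<\infty$ on $\mathcal B$. There we take

$$\Phi(X)=(f(X),X),\qquad g(a,Z)=a+h(Z).$$

The assumption also allows $h$ to be a maximum of finitely many convex functions with Lipschitz $p$th derivatives. It does not require $F$ to be semialgebraic. The algorithm uses none of $g$, $\Phi$, and $p$.

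In this subsection, $C$ and $c$ denote positive constants depending only on $n,r,p,g,B,L,G$ and the algorithm parameters. Define the set of near-critical values

$$\mathcal V(s)=\big\{F(Y):Y\in\mathcal M,\ \|P_YD\Phi(Y)^*\xi\|\le s\text{ for some }\xi\in\partial g(\Phi(Y))\big\}.$$

**Lemma 4.** *Under Assumptions 1 and 2, for every $X\in\mathcal M$ there is $v\in\mathcal V(4\sqrt{\kappa D(X)})$ with $0\le F(X)-v\le2D(X)$.*

*Proof.* Let $Y$ minimize $F+2\kappa\|\cdot-X\|^2$ on $\mathcal M$. By minimality and (8),

$$F(Y)+2\kappa\|Y-X\|^2\le F(X)\le F(Y)+D(X)+\kappa\|Y-X\|^2.$$

Hence $\kappa\|Y-X\|^2\le D(X)$ and $0\le F(X)-F(Y)\le2D(X)$.

Taking directional derivatives along curves in $\mathcal M$ gives

$$\max_{\xi\in\partial g(\Phi(Y))}\langle D\Phi(Y)^*\xi+4\kappa(Y-X),V\rangle\ge0\qquad(V\in T_Y\mathcal M).$$

By separation, the compact convex set $P_Y\big(D\Phi(Y)^*\partial g(\Phi(Y))+4\kappa(Y-X)\big)$ contains zero. So some $\xi\in\partial g(\Phi(Y))$ satisfies

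$$\|P_YD\Phi(Y)^*\xi\|\le4\kappa\|Y-X\|\le4\sqrt{\kappa D(X)}.$$

Take $v=F(Y)$. ∎

The next lemma adapts Yomdin's argument [19]. Replacing $\Phi$ by a Taylor polynomial could move its value across a kink of $g$. We therefore keep the Taylor remainder as an additional, rescaled variable.

**Lemma 5.** *Under Assumption 2, for $0<s\le1$ the set $\mathcal V(s)$ is covered by at most $Cs^{-d/p}$ intervals of length $Cs^{1+1/p}$. If $\Phi$ is a polynomial map of degree at most $p$, it is covered by at most $C$ intervals of length $Cs$.*

*Proof.* Let $H$ bound the subgradients of $g$ on the ball of radius $B$ about the origin, and put $w=s^{1/p}$. Cover $\mathcal M$ by at most $Cw^{-d}$ balls of radius $w$ centered on $\mathcal M$. Fix one center $Z$, and let $\Pi$ be the Taylor polynomial of $\Phi$ of degree $p$ at $Z$. For $Y\in\mathcal M$ with $\|Y-Z\|\le w$,

$$\|\Phi(Y)-\Pi(Y)\|\le Bsw,\qquad\|D\Phi(Y)-D\Pi(Y)\|\le Bs.\tag{13}$$

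Let $S$ be the set of pairs $(Y,u)\in\mathcal M\times\mathbb R^m$ with $\|Y-Z\|\le w$ and $\|u\|\le Bw$ for which there exists $\xi$ satisfying

$$\xi\in\partial g(\Pi(Y)+su),\qquad\|\xi\|\le H,\qquad\|P_YD\Pi(Y)^*\xi\|\le(1+BH)s.\tag{14}$$

Put $\widetilde F(Y,u)=g(\Pi(Y)+su)$. Suppose that $Y$ lies in the chosen ball and satisfies the condition defining $\mathcal V(s)$. Then (13) shows that $u=(\Phi(Y)-\Pi(Y))/s$ gives $(Y,u)\in S$ and $\widetilde F(Y,u)=F(Y)$. It is therefore enough to cover $\widetilde F(S)$.

By the Tarski–Seidenberg theorem, the graph of $\partial g$ is semialgebraic, and $S$ belongs to one semialgebraic family, parametrized by $Z$, $w$, $s$, and the coefficients of $\Pi$. The set $S$ lies in a ball of radius $(1+B)w$. By Fact 1 it has at most $C$ components, and two points of one component are joined in $S$ by a path $(Y(\tau),u(\tau))$ of length at most $Cw$.

Parametrize this path by arclength and put $z(\tau)=\Pi(Y(\tau))+su(\tau)$. Both $z$ and $g\circ z$ are Lipschitz. At an interior $\tau$ where both are differentiable, choose $\xi$ as in (14). The function $\tau'\mapsto g(z(\tau'))-\langle\xi,z(\tau')\rangle$ has a minimum at $\tau$, so its derivative vanishes there. Since $Y'(\tau)$ is tangent to $\mathcal M$, we obtain almost everywhere

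$$|(g\circ z)'|=|\langle\xi,D\Pi(Y)Y'+su'\rangle|\le(1+BH+H)s.$$

Thus $\widetilde F$ varies by at most $Csw$ on each component of $S$. Summing over components and balls proves the first claim.

If $\Phi$ is a polynomial map of degree at most $p$, the remainders in (13) vanish. The same argument then applies with a single ball of radius $w=2\sqrt r$. ∎

We can now prove the main result.

**Theorem 2.** *Under Assumptions 1 and 2, every run of Algorithm 1 satisfies*

$$K_\epsilon\le N_\epsilon\le C\,\epsilon^{-\min\{2,\ 1+(d-1)/p\}}\qquad(0<\epsilon\le1).$$

*If $\Phi$ is a polynomial map of degree at most $p$, then $N_\epsilon\le C/\epsilon$. The constant $C$ depends only on $n,r,p,g,B,L,G$ and $\gamma,\delta,\theta,M,t_{\max}$.*

*Proof.* Put

$$s_k=4\sqrt{\kappa C_1\Delta_k},\qquad I_k=[\bar F_{k+M},\bar F_k].$$

By (4), Lemma 3, and $\kappa\ge L$, we have $R(X_k)\le s_k$. So it suffices to count the indices with $s_k>\epsilon$. By (12), at most $C$ indices have $s_k>1$.

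Lemmas 3 and 4 give a value $v_k\in\mathcal V(s_k)$ with $|\bar F_k-v_k|\le3C_1\Delta_k$. The interval $I_k$ has length $\Delta_k=s_k^2/(16\kappa C_1)$. Hence all of $I_k$ lies within distance $Cs_k^2$ of $\mathcal V(s_k)$.

Fix $s=2^{-j}$ with $j\ge0$, and consider the indices with $s/2<s_k\le s$. Their intervals have length at least $cs^2$ and lie in the $Cs^2$-neighborhood of $\mathcal V(s)$. By Lemma 5, this neighborhood has Lebesgue measure at most

$$Cs^{-d/p}\big(s^{1+1/p}+s^2\big)\le Cs^{1-(d-1)/p}.$$

Intervals whose indices are congruent modulo $M$ have disjoint interiors, because $\bar F_k$ is nonincreasing. The number of indices under consideration is therefore at most $Cs^{-1-(d-1)/p}$.

Summing this geometric sequence over dyadic $s\in(\epsilon,1]$ gives $N_\epsilon\le C\epsilon^{-1-(d-1)/p}$. Theorem 1 supplies the bound $C\epsilon^{-2}$. In the polynomial case the neighborhood has measure at most $Cs$, and the same summation gives $C/\epsilon$. ∎

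**Corollary 1.** *Let Assumption 1 hold and let $h$ be semialgebraic. If $f\in C^\infty$, then BB-ManPG stops within $O(\epsilon^{-1-\eta})$ iterations for every $\eta>0$. If $f$ is a polynomial, it stops within $O(\epsilon^{-1})$ iterations.*

*Proof.* Apply Theorem 2 with $\Phi(X)=(f(X),X)$ and $p$ sufficiently large. ∎

The second case includes all the compressed modes and $\ell_1$-regularized PCA problems tested in [1], for every rank $r$.

## 5. Worst-case instances

We construct a long, gently sloping valley from which the iterates cannot escape. The difficulty is that nearby parts of the valley must have nearly equal heights, since otherwise the high derivatives of the objective become large.

Throughout this section, $q=p+1$. Constants may depend on $n,r,p,L,t_{\max}$ and $\mu$, but not on $\epsilon$ or on the integer $J$ below.

### 5.1. A stretched Peano path

For $J\ge1$, put

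$$W_J=2\cdot3^J\sum_{i=0}^{J-1}3^{i(d/q-1)}.$$

Then $3W_J\le W_{J+1}\le CW_J$. Summing the geometric series gives

$$3^{dJ}\ge\begin{cases}c\,W_J^{\,d},&q>d,\\ c\,(W_J/\log W_J)^d,&q=d,\\ c\,W_J^{\,q},&q<d.\end{cases}\tag{15}$$

**Lemma 6.** *There is a simple path in $[0,W_J]^d$, made of unit edges of $\mathbb Z^d$, with length at least $3^{dJ}-1$ and the following property. The arc between any two of its points $z,z'$ has length at most $C(1+\|z-z'\|)^q$.*

*Proof.* We start with Peano's ordering [25] of the grid $\{0,\dots,3^J-1\}^d$. It runs between opposite corners, moves between neighboring grid points, and visits the points of each aligned cube of side $3^i$ consecutively.

For completeness, we recall its inductive construction. Visit the blocks $b\in\{0,1,2\}^d$ in snake order, with the first coordinate changing fastest. A step in coordinate $j$ has sign $(-1)^{\sum_{l>j}b_l}$ and occurs only when $b_l\in\{0,2\}$ for $l<j$. Its sign is therefore $(-1)^{\sum_{l\ne j}b_l}$. In block $b$, place the previous ordering, reflected in each coordinate $j$ for which $\sum_{l\ne j}b_l$ is odd. A step in coordinate $j$ reverses all the other reflections, so the exit of each block is adjacent to the entrance of the next.

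Now stretch every coordinate axis. If $3^i$ is the largest power of $3$ dividing $x$, give the interval $[x-1,x]$ the new length

$$a_i=\lceil3^{di/q}\rceil.$$

Each axis then has length at most $\sum_{i<J}3^{J-i}a_i\le W_J$. Call the images of grid points *nodes*, and join consecutive nodes by straight *links*. The links are edges of a rectangular grid with integer coordinates, so they form a simple lattice path of length at least $3^{dJ}-1$.

Consider two distinct nodes. Let $i$ be the largest integer such that their grid points lie in different aligned cubes of side $3^i$. The nodes are at distance at least $a_i$. The arc between them comes from one cube of side $3^{i+1}$. This cube contains fewer than $3^{d(i+1-j)}$ steps between cubes of side $3^j$. Since $q\ge2$, the arc has length at most

$$\sum_{j=0}^i3^{d(i+1-j)}a_j\le C3^{di}\le Ca_i^q.$$

This proves the estimate for nodes.

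Finally, let $z$ and $z'$ lie on links $e$ and $e'$. The case $e=e'$ is immediate, and two cases remain.

Suppose first that the links are parallel and span the same interval of the same axis. Their endpoints form two pairs, each at distance at most $\|z-z'\|$. The two arcs joining these pairs together cover $e$, $e'$, and the part of the path between them. The estimate for nodes applies to both arcs.

Otherwise, the coordinate of $z'$ in the direction of $e$ lies outside the open interval spanned by $e$. Hence $z$ is within $\|z-z'\|$ of an endpoint of $e$. The same holds for $z'$ and $e'$. These two endpoints are at distance at most $3\|z-z'\|$, and the estimate for nodes applies again. ∎

### 5.2. The valley

Round every corner of this path inside a ball of radius $1/4$, using one fixed smooth arc. Let $\Gamma:[0,\Lambda]\to\mathbb R^d$ be the resulting curve, parametrized by arclength. Then $\Lambda\ge(3^{dJ}-1)/2$, and the arc estimate of Lemma 6 remains valid. We take $J$ large enough that $\Lambda\ge8$.

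Only finitely many local configurations of the curve occur, up to translation. Hence there is $\rho\in(0,1/100]$, independent of $J$, such that

$$z=\Gamma(\sigma)+y,\qquad0<\sigma<\Lambda,\quad y\perp\Gamma'(\sigma),\quad\|y\|<3\rho,$$

defines smooth tubular coordinates. On this tube, the derivatives of $\sigma(z)$ and $\frac12\|y(z)\|^2$ of orders $1,\dots,q$ are bounded independently of $J$. We have $\nabla\sigma=\Gamma'/(1-\langle y,\Gamma''\rangle)$, so for $\rho$ small enough

$$\nabla\big(\tfrac12\|y\|^2\big)=y,\qquad\nabla\sigma\perp y,\qquad\tfrac12\le\|\nabla\sigma\|\le2.\tag{16}$$

Let $\mathcal T=\{1\le\sigma\le\Lambda-1,\ \|y\|\le2\rho\}$. For a constant $\lambda>0$ to be fixed below, define

$$\Psi(z)=-\sigma(z)+\frac\lambda2\|y(z)\|^2,\qquad w=\frac1{W_J}.$$

**Lemma 7.** *There is $\varphi_0:\mathbb R^d\to\mathbb R$ with $\|\varphi_0\|_{p,1}\le C$ such that $\varphi_0(x)=w^q\Psi(x/w)$ on $w\mathcal T$. The constant may depend on $\lambda$.*

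*Proof.* We verify the hypotheses of Fact 2 for $w^q\Psi(\cdot/w)$. Lemma 6 gives $\Lambda\le CW_J^q$, so this function is bounded on $w\mathcal T$. Its derivatives of orders $1,\dots,p$ are bounded because those of $\Psi$ are.

The remainder conditions are invariant under this scaling, so we check them for $\Psi$ at $z,z'\in\mathcal T$. If $\|z-z'\|\le\rho/2$, the segment between the points lies in the open tube, and Taylor's theorem applies. If $\|z-z'\|>\rho/2$, Lemma 6 gives

$$|\Psi(z)-\Psi(z')|\le C\|z-z'\|^q.$$

Every other term in the remainder of order $j$ is at most $C(1+\|z-z'\|)^{p-j}\le C\|z-z'\|^{q-j}$. ∎

### 5.3. The lower bound

**Theorem 3.** *Fix $n,r,p,L$, $t_{\max}\ge1/L$, and $\mu\ge0$. There are constants $c,B,\epsilon_0>0$ with the following property. For each $\epsilon\in(0,\epsilon_0]$ and each case below, there are an instance satisfying Assumption 1 with $G\le B$ and a starting point from which every run with exact solves satisfies*

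$$\|V_t(X_k)\|/t>\epsilon\qquad\text{for all }t\in[1/L,t_{\max}]\text{ and }0\le k\le K.$$

*(a) Here $h=\mu\|\cdot\|_1$ and $\|f\|_{p,1}\le B$ on $\mathcal B$. With $\beta$ as in (2),*

$$K=\begin{cases}c\,\epsilon^{-\beta},&p\ne d-1,\\ c\,\epsilon^{-2}/\log^d(1/\epsilon),&p=d-1.\end{cases}$$

*(b) Here $h=\mu\|\cdot\|_1$, $f$ is linear with $\|\nabla f\|\le B$, and $K=c/\epsilon$.*

*(c) Here $d\ge3$, $f=0$, $h$ is convex with a $B$-Lipschitz gradient, and $K=c\,\epsilon^{-2}$.*

*Proof.* **Step 1: transfer to the manifold.** Some point of $\mathcal M$ has no zero entry. For example, take the first $r$ columns of $I-2vv^\top$, where $v$ is a unit vector with every $v_i^2\notin\{0,1/2\}$. Let $\Sigma$ be the sign matrix of this point.

Choose a smooth local parametrization $\psi$ of $\mathcal M$, defined near $[-2,3]^d$, with image in the open orthant of sign $\Sigma$. Choose a smooth compactly supported map $\chi:\mathbb R^{n\times r}\to\mathbb R^d$ with $\chi\circ\psi=\mathrm{id}$ on $[-2,3]^d$. On this cube, the matrix

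$$A(x)=\big(D\psi(x)^*D\psi(x)\big)^{-1}$$

has its eigenvalues in a fixed interval $[A_-,A_+]\subset(0,\infty)$. Fix $\lambda$ so that

$$\lambda A_-\rho^2/4-2A_+\rho\ge1.\tag{17}$$

Put $\varphi=\varphi_0\circ\chi$. Lemma 7 gives $\|\varphi\|_{p,1}\le C$ on $\mathbb R^{n\times r}$. In particular, $\nabla\varphi$ has a Lipschitz constant $C_\varphi$ independent of $J$. Note that $w\mathcal T\subset[-1,2]^d$. For $z$ in the interior of $\mathcal T$ and $X=\psi(wz)$,

$$P_X\nabla\varphi(X)=w^pD\psi(wz)A(wz)\nabla\Psi(z),\qquad\tfrac12\le\|\nabla\Psi(z)\|\le C,\tag{18}$$

where the last two bounds follow from (16).

**Step 2: the instances.** Let $\omega>0$ be a small constant, independent of $J$. In Steps 2 and 3, the constants $C$ do not depend on $\omega$. For (a), take

$$f=\omega\varphi-\mu\langle\Sigma,\cdot\rangle,\qquad h=\mu\|\cdot\|_1.$$

For (c), use the construction with $p=1$ and take

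$$f=0,\qquad h=\omega\big(\varphi+\tfrac{C_\varphi}2\|\cdot\|^2\big).$$

For small $\omega$, both instances satisfy Assumption 1 and the stated norm bounds.

Let $X\in\psi([-1,2]^d)$ and $t\le t_{\max}$. In (a), the point $X-t\omega P_X\nabla\varphi(X)$ stays in the open orthant when $\omega$ is small. The optimality condition of the subproblem then gives $V_t(X)=-t\omega P_X\nabla\varphi(X)$.

In (c), the optimality condition is $V_t=-tP_X\nabla h(X+V_t)$. Here $P_X\nabla h(X)=\omega P_X\nabla\varphi(X)$, and $\nabla h$ is $2\omega C_\varphi$-Lipschitz. If $4t_{\max}\omega C_\varphi\le1$, it follows that $\|V_t\|\le2t\omega\|P_X\nabla\varphi(X)\|$. Thus in both cases

$$V_t(X)=-t\omega\big(P_X\nabla\varphi(X)+e\big),\qquad\|e\|\le C\omega\|P_X\nabla\varphi(X)\|.\tag{19}$$

**Step 3: the iterates stay in the valley.** Let

$$\mathcal T_0=\{2\le\sigma\le\Lambda-2,\ \|y\|\le\rho\},$$

and suppose that $X_k=\psi(wz_k)$ with $z_k\in\mathcal T_0$. By (3), (18), and (19), $\|X_{k+1}-X_k\|\le C\omega w^p$. For small $\omega$ we can therefore write $X_{k+1}=\psi(wz_{k+1})$ with $wz_{k+1}=\chi(X_{k+1})$. Expanding $\chi$ at $X_k$ and using (3), (18), (19), and $D\chi\,D\psi=I$ gives

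$$z_{k+1}=z_k-\eta_k\big(A(wz_k)\nabla\Psi(z_k)+e_k\big),\qquad\eta_k=\alpha_kt_k\omega w^{p-1},\quad\|e_k\|\le C\omega.\tag{20}$$

Since $\eta_k\le t_{\max}\omega$, we may assume that $\|z_{k+1}-z_k\|\le\rho/2$. The segment from $z_k$ to $z_{k+1}$ then lies in $\mathcal T$.

Write $y_k=y(z_k)$. If $\|y_k\|\le\rho/2$, then $\|y_{k+1}\|\le\rho$. If $\rho/2<\|y_k\|\le\rho$, then (16) and (17) give $\langle y_k,A(wz_k)\nabla\Psi(z_k)\rangle\ge1$. Taylor's theorem and (20) now yield

$$\tfrac12\|y_{k+1}\|^2\le\tfrac12\|y_k\|^2-\eta_k(1-C\omega)+C\eta_k^2\le\tfrac12\|y_k\|^2$$

for small $\omega$. In either case,

$$\|y_{k+1}\|\le\rho,\qquad|\sigma(z_{k+1})-\sigma(z_k)|\le Cw^{p-1}.\tag{21}$$

This argument used only $0<\alpha_k\le1$ and $t_k\le t_{\max}$. We now fix $\omega$ small enough for all the requirements above, and so that $C\omega\le1/2$ in (19).

**Step 4: counting iterations.** Start from $z_0=\Gamma(\Lambda/2)$. By (21), the points $z_k$ remain in $\mathcal T_0$ for all $k\le c\,3^{dJ}W_J^{p-1}$. By (18) and (19), these iterates satisfy

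$$\|V_t(X_k)\|/t\ge c_1W_J^{-p}\qquad(1/L\le t\le t_{\max})$$

for some $c_1>0$ independent of $J$.

Given a small $\epsilon$, choose the largest $J$ with $c_1W_J^{-p}>\epsilon$. Then $W_J$ is comparable to $\epsilon^{-1/p}$. By (15), the number $3^{dJ}W_J^{p-1}$ is at least

$$\begin{cases}c\,\epsilon^{-1-(d-1)/p},&p\ge d,\\ c\,\epsilon^{-2}/\log^d(1/\epsilon),&p=d-1,\\ c\,\epsilon^{-2},&p\le d-2.\end{cases}$$

This proves (a). It also proves (c), where $p=1\le d-2$.

For (b), let $X_0=\psi(0)$, let $E$ be a unit tangent vector at $X_0$, and take $f(X)=\langle2\epsilon E-\mu\Sigma,X\rangle$. On a fixed neighborhood of $X_0$ we have $\|P_XE\|>1/2$ and, for small $\epsilon$, $V_t(X)=-2t\epsilon P_XE$. The residual there exceeds $\epsilon$, and each step has length at most $4t_{\max}\epsilon$. Leaving the neighborhood therefore takes more than $c/\epsilon$ iterations. ∎

**Remark 2.** The constant in Theorem 2 is uniform over the instances in (a), and over those in (b). Hence, for $h=\mu\|\cdot\|_1$ and $f$ ranging over the class in (a), the worst-case iteration count of BB-ManPG is $\Theta(\epsilon^{-\beta})$ whenever $p\ne d-1$. When $p=d-1$, the exponent is still exactly $\beta=2$. Case (c) shows that smoothness of $f$ alone is not enough, because a general convex $h$ can carry the whole hard instance.

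## 6. Conclusion

On a fixed Stiefel manifold of dimension $d$, the worst-case complexity exponent of BB-ManPG for semialgebraic convex regularizers and losses with a Lipschitz $p$th derivative is $\min\{2,1+(d-1)/p\}$. This lowers the exponent $2$ of Tang and Chen exactly when $p\ge d$, with no change to their algorithm. For their quadratic test problems, the bound becomes $O(\epsilon^{-1})$.

The results have limitations. The constants depend on the dimension and may be very large, and we count outer iterations only. Inexact solves are covered through (5), not through the dual residual rule suggested in [1, Remark 2]. The lower bounds concern Algorithm 1 with a fixed $t_{\max}$, so they do not apply to arbitrary methods or to unsafeguarded BB steps. The correct logarithmic factor at $p=d-1$ remains open.

## References

1. D. Tang, L. Chen, Barzilai–Borwein stepsizes with nonmonotone line search for proximal gradient methods on the Stiefel manifold, *J. Ind. Manag. Optim.,* **22** (2026), 6539–6558.
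2. S. Chen, S. Ma, A. M. C. So, T. Zhang, Proximal gradient method for nonsmooth optimization over the Stiefel manifold, *SIAM J. Optim.,* **30** (2020), 210–239.
3. J. Barzilai, J. M. Borwein, Two-point step size gradient methods, *IMA J. Numer. Anal.,* **8** (1988), 141–148.
4. L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal.,* **23** (1986), 707–716.
5. Q. Wang, W. H. Yang, Proximal quasi-Newton method for composite optimization over the Stiefel manifold, *J. Sci. Comput.,* **95** (2023), 39.
6. Z. Zheng, X. Yu, S. Ma, L. Xue, An inexact manifold proximal linear algorithm with adaptive stopping criteria, arXiv:2508.19234.
7. H. He, R. Liu, Y. Qian, S. Pan, An inexact variable metric proximal linearization method for composite optimization on manifolds, arXiv:2508.12003.
8. B. Jiang, M. Xu, X. Cai, Y. F. Liu, An inexact proximal framework for nonsmooth Riemannian difference-of-convex optimization, arXiv:2509.08561.
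9. W. Si, Z. Deng, W. Huang, A single-loop Riemannian ADMM with $O(\varepsilon^{-2})$ iteration complexity, arXiv:2612.03301.
10. W. Huang, K. Wei, Riemannian proximal gradient methods, *Math. Program.,* **194** (2022), 371–413.
11. Y. Qian, S. Pan, Convergence of a class of nonmonotone descent methods for Kurdyka–Łojasiewicz optimization problems, *SIAM J. Optim.,* **33** (2023), 638–651.
12. C. Josz, Global convergence of the gradient method for functions definable in o-minimal structures, *Math. Program.,* **202** (2023), 355–383.
13. P. A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.,* **16** (2005), 531–547.
14. C. Cartis, N. I. M. Gould, Ph. L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, *SIAM J. Optim.,* **20** (2010), 2833–2852.
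15. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points II: First-order methods, *Math. Program.,* **185** (2021), 315–355.
16. S. A. Vavasis, Black-box complexity of local minimization, *SIAM J. Optim.,* **3** (1993), 60–80.
17. H. Zhou, C. Liu, T. Suzuki, Gradient descent is optimal for nonconvex optimization when $d\ge7$, arXiv:2612.39689.
18. D. D'Acunto, K. Kurdyka, Bounds for gradient trajectories and geodesic diameter of real algebraic sets, *Bull. London Math. Soc.,* **38** (2006), 951–965.
19. Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.,* **264** (1983), 495–515.
20. Y. Yomdin, G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer, 2004.
21. L. Barbet, M. Dambrine, A. Daniilidis, L. Rifford, Sard theorems for Lipschitz functions and applications in optimization, *Israel J. Math.,* **212** (2016), 757–790.
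22. H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.,* **1** (1935), 514–517.
23. A. Beck, *First-Order Methods in Optimization*, SIAM, 2017.
24. E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.
25. G. Peano, Sur une courbe, qui remplit toute une aire plane, *Math. Ann.,* **36** (1890), 157–160.
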